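# A Short Regret Proof for Hiring with Costly and Delayed Replacements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits DR-UCB, the policy of Lee, Chao, and Duenyas (2026) for staffing $m$ positions from $k$ workers of unknown productivity when replacements are costly and delayed. We give a short proof of their instance-independent regret bound. It charges lost output directly to confidence widths and uses no suboptimality gaps or elimination times. The proof covers the delay condition on which the original argument relies. It also covers geometric delays, and all finite-mean delays once the tuning parameter is at least $m$ times the bound on the mean delay. Some condition is necessary: we show that the bound as printed can fail under rare, very long delays. With no condition, the same proof gives the bound up to an additive term that is polylogarithmic in the horizon.

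*Keywords:* contingent hiring, multi-play bandit, switching cost, delayed action, regret.

## 1. Introduction

A firm that relies on temporary staff learns who is productive by employing them. Acting on that knowledge takes money and time, because each new hire carries a fee and may not be able to start at once. Lee, Chao, and Duenyas (2026), hereafter LCD, model this as a multi-play bandit with horizon $T$, replacement cost $c$, and delays of mean at most $\bar\omega$. Their policy, DR-UCB, has a parameter $\gamma>0$ that sets the pace of replacements.

Their main result (Theorem 5.2) asserts that, for universal constants $C_1,\dots,C_5$,

$$
\begin{aligned}
\operatorname{Regret}(T)\le{}& C_1\sqrt{m(k-m)T\log T}+C_2(k-m)\sqrt{\gamma\operatorname{polylog}(T)}\\
&+C_3k\big(\gamma+(\bar\omega+c)m\big)+(\bar\omega+c)m\sqrt{kT/\gamma},
\end{aligned}\tag{1}
$$

and that the choice $\gamma=(\bar\omega+c)^2m$ gives

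$$
\operatorname{Regret}(T)\le C_4\sqrt{mkT\log T}+C_5km(\bar\omega+c)^2\sqrt{\operatorname{polylog}(T)}.\tag{2}
$$

### 1.1 Main contributions

**A shorter proof.** The only earlier proof we know is that of LCD, which uses nineteen lemmas and corollaries. It assigns a stopping time to each pair of an optimal and a suboptimal worker, aligns these times with the policy's cycles, and evaluates two telescoping sums over the gaps. It then converts the result to a gap-free bound. Our proof uses five short lemmas and none of these steps. It keeps the coefficient one on the last term of (1), and it shows that the $C_2$ term and the polylogarithmic factor in (2) are unnecessary.

**The range of validity.** The original argument takes the expected length of a transition between workforces to be at most $\bar\omega$ (LCD, Appendix E.3). A transition lasts as long as the *longest* of up to $m$ delays, so this is an additional assumption. Without any such assumption, (1) and (2) are false (Proposition 5.1). We prove both under that assumption and under either of two alternatives. In every remaining case we prove them with one extra lower-order term.

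Section 2 discusses earlier work, and Sections 3 and 4 recall the model and the policy. Section 5 states the results and Section 6 concludes. The appendices contain complete proofs.

## 2. Literature Review

**Multiple plays and replacement costs.** Anantharam et al. (1987) studied bandits with multiple plays, and Agrawal et al. (1990) added switching costs. The delayed-replacement model, the policy, and the form of the bounds are due to LCD. So is the idea of counting cycles along each sample path through the least-observed worker. Our Lemma B.1 sharpens their count.

**Matroid bandits.** Kveton et al. (2014, Theorems 1 and 3) pair each chosen arm with an optimal arm and discard losses below a threshold $\varepsilon$. We use both devices, applying the threshold to confidence widths.

**Confidence widths.** Bounding the regret of an optimistic policy by a sum of widths is standard; see Foster and Rakhlin (2023). We evaluate this sum by counting how often a width exceeds each level, in the spirit of Russo and Van Roy (2013). The idea that an index may be frozen while a count grows by a bounded factor appears in UCB2 (Auer et al. 2002) and UCRL2 (Jaksch et al. 2010). Here a long delay can keep an index frozen for much longer, and Lemma C.2 handles this.

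The only probabilistic result we import is the inequality of Hoeffding (1963). It states that the average of $n$ independent $[0,1]$-valued variables differs from its expectation by more than $r$ with probability at most $2e^{-2nr^2}$.

## 3. Problem Formulation

Fix integers $1\le m<k$ and $T\ge2$. Worker $i$ produces i.i.d. outputs in $[0,1]$ with unknown mean $\mu_i$, independently of the other workers. Label the workers so that $\mu_1\ge\dots\ge\mu_k$, and put $A^*=\{1,\dots,m\}$. For a vector $f$ and a set $S$, write $f(S)=\sum_{i\in S}f_i$.

In period $t$ the firm employs a set $A_t$ of $m$ workers and observes their individual outputs. At the start of a period it may request replacements, each costing $c>0$. A request made in period $t$ with delay $\omega$ exchanges its outgoing and incoming workers at the start of period $t+\omega$.

Delays are nonnegative integers with mean at most $\bar\omega$. Their laws may depend on the two workers and on the period. They are drawn independently of one another and of the outputs.

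If $J$ is the total cost of the requests, then

$$
\operatorname{Regret}(T)=S_T+\mathbb E[J],\qquad S_T=\mathbb E\sum_{t=1}^T\big(\mu(A^*)-\mu(A_t)\big).
$$

## 4. The DR-UCB Policy

**Confidence bounds.** A worker with $n_i$ observations and empirical mean $\bar\mu_i$ has radius $r_i=\sqrt{\log T/n_i}$. The confidence bounds are $\operatorname{UCB}_i=\bar\mu_i+r_i$ and $\operatorname{LCB}_i=\bar\mu_i-r_i$. All counts start at zero. When $n_i=0$, we set $\bar\mu_i=0$ and represent the infinite radius by any fixed number larger than $1+\sqrt{\log T}$.

**Selection rule.** The policy runs in cycles. Cycle $\ell$ begins in period $d_\ell$ and has a target workforce $U_\ell$. The first cycle has $d_1=1$ and keeps the initial workforce. At the start of a later cycle the current workforce is $A=U_{\ell-1}$. Call an $m$-set $W$ *admissible* if $W=A$ or

$$
\operatorname{UCB}(W\setminus A)-\operatorname{LCB}(A\setminus W)\ge\frac{c\,|W\setminus A|}{T-d_\ell}.
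$$

The target $U_\ell$ maximizes $\operatorname{UCB}(W)$ over admissible sets. The policy then requests, in one batch, the replacements that turn $A$ into $U_\ell$. LCD pair outgoing and incoming workers by the ranks of their lower bounds. Our proof allows any pairing.

**Replacement rule.** Call a least-observed member of $U_\ell$ the *leader* of the cycle. If the leader starts the cycle with $n$ observations, put

$$
N_\ell=\lceil2\sqrt{\gamma n}+\gamma\rceil,\qquad\text{so that}\qquad \sqrt{n+N_\ell}-\sqrt n\ge\sqrt\gamma.\tag{3}
$$

The cycle ends after the first period in which all of $U_\ell$ is active and the leader has at least $N_\ell$ new observations.

## 5. Theoretical Guarantee

We begin with a lower bound for the policy, which shows that the guarantee needs a qualification. Its proof is in Appendix E.

**Proposition 5.1 (Rare long delays).** *There are instances indexed by $T$, with $k=2m$ and $\gamma=c=\bar\omega=1$, on which DR-UCB has regret $\Omega(mT)$ while the right side of (1) is $o(mT)$. There are also instances with $\gamma=(\bar\omega+c)^2m$ on which the regret is $\Omega(mT)$ while the right side of (2) is $o(mT)$.*

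Any one of the following conditions excludes these examples.

- **(a)** The longest delay in each batch of requests has mean at most $\bar\omega$.
- **(b)** $\gamma\ge m\bar\omega$.
- **(c)** Each delay satisfies $\mathbb E[\omega-s\mid\omega\ge s]\le\bar\omega$ for all integers $s\ge0$ with $\mathbb P(\omega\ge s)>0$.

Condition (a) is the one used in the original proof, and it includes all delays bounded by $\bar\omega$. Condition (b) allows arbitrary finite-mean delays. It always holds for LCD's tuning $\gamma=(\bar\omega+c)m$, and it holds for $\gamma=(\bar\omega+c)^2m$ whenever $c\ge1/4$ or $\bar\omega+c\ge1$. Condition (c), bounded mean residual life, includes the geometric delays that motivate their model.

**Theorem 5.2 (Instance-independent regret bound).** *For every $\gamma>0$, DR-UCB satisfies*

$$
\begin{aligned}
\operatorname{Regret}(T)\le{}&14\sqrt{m(k-m)T\log T}+(k-m)\big(5\gamma+2m\min\{\bar\omega,\bar\omega^2\}\big)\\
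&+2cm\sqrt k+(\bar\omega+c)m\sqrt{kT/\gamma}+\Xi .
\end{aligned}\tag{4}
$$

*Here $\Xi=0$ if any of (a), (b), (c) holds, and otherwise*

$$
\Xi=\bar\omega m^2k\Big(1+\log(mT)\sqrt{(\log T)/\gamma}\Big).
$$

*In particular, under any of (a), (b), (c), inequality (1) holds with $C_1=14$, $C_3=5$, and any $C_2\ge0$. If in addition $\gamma=(\bar\omega+c)^2m$, then*

$$
\operatorname{Regret}(T)\le17\sqrt{mkT\log T}+8km(\bar\omega+c)^2.\tag{5}
$$

**Explanation of the proof.** Output is lost for three reasons. The admissibility constraint can exclude the most optimistic workforce, which costs at most $cm/(T-t)$ in period $t$. A targeted worker may not have arrived, which costs at most one per period. A targeted worker who has arrived may be suboptimal, which costs at most that worker's confidence width. The proof adds these three losses to the replacement costs.

**Constants.** We have not optimized the universal constants, and we do not claim the particular numerical values listed in Appendix A of LCD.

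## 6. Concluding Remarks

The instance-independent analysis of DR-UCB does not require knowing when any worker is eliminated. It suffices that the target is nearly optimistic and that a cycle's expected length is comparable to the number of useful observations it yields. The second property can fail because a single late worker holds up every position. A policy that revises the other positions while it waits might remove $\Xi$ altogether.

# Appendices: Proofs

## A. Notation for the Proofs

Let $L$ be the number of cycles that begin by period $T$, and let $\ell(t)$ be the cycle containing $t$. Let $\lambda_\ell$ be the length of cycle $\ell$, where the last cycle is allowed to finish after $T$.

For $j\in U_\ell$, let $n_{\ell j}$ and $r_{\ell j}$ be the count and radius of $j$ at the start of the cycle. Let $\omega_{\ell j}$ be the delay of $j$, taken as zero if $j$ is already employed, and put $M_\ell=\max_j\omega_{\ell j}$. The replacement rule gives $\lambda_\ell=\max\{\omega_{\ell,\mathrm{leader}}+N_\ell,\ M_\ell+1\}$, so

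$$
\max\{N_\ell,M_\ell\}\le\lambda_\ell\le N_\ell+M_\ell.\tag{6}
$$

We write $\mathbb E_\ell$ for expectation given the history through the choice of the requests of cycle $\ell$, before their delays are drawn. Finally, using the indices at $d_\ell$, define the *shortfall*

$$
D_\ell=\max_{|W|=m}\operatorname{UCB}(W)-\operatorname{UCB}(U_\ell).
$$

All indices are equal initially, so $D_1=0$.

## B. Bounding the Switching Regret

Both lemmas in this appendix hold on every sample path.

**Lemma B.1 (Number of cycles).** $L-1\le\sqrt{(k-m+1)T/\gamma}$.

**Proof.** Put $h=k-m+1$. Call the $s$th period worked by a given worker a *shift of rank $s$*. Give it the weight $w(s)=\sqrt s-\sqrt{s-1}$, which decreases in $s$. In each cycle $\ell<L$, mark the leader's first $N_\ell$ shifts. By (3), the marked shifts weigh at least $(L-1)\sqrt\gamma$ in total. At most one shift is marked in each period.

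For an integer $x\le T$, at most $kx$ shifts have rank at most $x$. These include at least $(m-1)x$ unmarked shifts from the first $x$ periods, so at most $hx$ of them are marked. The $p$th smallest rank of a marked shift is therefore at least $\lceil p/h\rceil$. Hence

$$
(L-1)\sqrt\gamma\le\sum_{p=1}^Tw(\lceil p/h\rceil)=\sum_{i=1}^h\sqrt{t_i}\le\sqrt{hT},
$$

where $t_i$ counts the $p\in\{1,\dots,T\}$ congruent to $i$ modulo $h$. The last step is Cauchy–Schwarz. ∎

For $m\ge2$, the saving from $k$ to $k-m+1$ pays for the shortfall. This is how the last term of (1) keeps the coefficient one.

**Lemma B.2 (Cost and shortfall).**

$$
J+\sum_{t\le T-\lceil\gamma\rceil}D_{\ell(t)}\le cm\sqrt{kT/\gamma}+2cm\sqrt k.
$$

**Proof.** Suppose $\ell\ge2$ and $d_\ell<T$, and let $W$ attain the maximum in $D_\ell$. If $W$ is admissible, then $D_\ell=0$. Otherwise, because $A=U_{\ell-1}$ is admissible,

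$$
D_\ell\le\operatorname{UCB}(W)-\operatorname{UCB}(A)\le\operatorname{UCB}(W\setminus A)-\operatorname{LCB}(A\setminus W)<\frac{cm}{T-d_\ell}.\tag{7}
$$

Let $m=1$. If $D_\ell>0$, the outside worker with the highest index is inadmissible. So are all the others, and no replacement is made. Each cycle $\ell\ge2$ thus contributes at most $c$ to the left side, either as a fee or through (7). Lemma B.1 finishes this case.

Let $m\ge2$. We use (7), the inequality $1+\log z\le2z^{1/4}$, and the arithmetic–geometric mean inequality to get

$$
\frac1{cm}\sum_{t\le T-\lceil\gamma\rceil}D_{\ell(t)}\le\sum_{s=\lceil\gamma\rceil}^{T-1}\frac1s\le2(T/\gamma)^{1/4}\le2\sqrt k+\frac{\sqrt{T/\gamma}}{2\sqrt k}.
$$

Lemma B.1 gives $J\le cm(L-1)\le cm\sqrt{k-1}\sqrt{T/\gamma}$. Add the two bounds and use $\sqrt{k-1}+1/(2\sqrt k)\le\sqrt k$. ∎

## C. Bounding the Sampling Regret

Put $\varepsilon=4\sqrt{(k-m)\log T/(mT)}$. For $j\in U_\ell$, define the *excess width*

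$$
\rho_{\ell j}=\big(\min\{1,2r_{\ell j}\}-\varepsilon\big)^+\ \text{ if }j\notin A^*,\qquad \rho_{\ell j}=0\ \text{ if }j\in A^*.
$$

### C.1 The Loss in One Period

Draw each worker's sequence of outputs in advance. Call worker $i$ *misestimated* if, for some $1\le n\le T$, the average of the first $n$ outputs differs from $\mu_i$ by more than $\sqrt{\log T/n}$. Let $Z$ be the number of misestimated workers. Hoeffding's inequality and a union bound over $n$ give $\mathbb E[Z]\le2k/T$.

**Lemma C.1.** *For every period $t\le T$ of cycle $\ell$,*

$$
\mu(A^*)-\mu(A_t)\le D_\ell+Z+\varepsilon m+|U_\ell\setminus A_t|+\sum_{j\in U_\ell\cap A_t}\rho_{\ell j}.
$$

**Proof.** Take any bijection $\sigma:U_\ell\to A^*$ that fixes $U_\ell\cap A^*$. Since means lie in $[0,1]$,

$$
\mu(A^*)-\mu(A_t)\le|U_\ell\setminus A_t|+\sum_{j\in(U_\ell\cap A_t)\setminus A^*}(\mu_{\sigma(j)}-\mu_j).
$$

The pairs $\{j,\sigma(j)\}$ in this sum are disjoint, so those containing a misestimated worker contribute at most $Z$. For any other pair, $\mu_{\sigma(j)}\le\operatorname{UCB}_{\sigma(j)}$ and $\mu_j\ge\operatorname{UCB}_j-2r_{\ell j}$. Therefore

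$$
\mu_{\sigma(j)}-\mu_j\le\min\{1,2r_{\ell j}\}+(\operatorname{UCB}_{\sigma(j)}-\operatorname{UCB}_j)^+.
$$

The first term on the right is at most $\varepsilon+\rho_{\ell j}$. The second terms sum to at most $D_\ell$, because replacing $j$ by $\sigma(j)$ whenever that term is positive turns $U_\ell$ into another $m$-set. ∎

### C.2 The Effect of Delays

Worker $j\in U_\ell$ works for $\lambda_\ell-\omega_{\ell j}$ periods of cycle $\ell$, and another worker's delay can make this number arbitrarily large. We truncate it by defining the *credit*

$$
b_{\ell j}=\min\{\lambda_\ell-\omega_{\ell j},\ N_\ell+K\},\qquad K=1+\big\lceil m\min\{\bar\omega,\bar\omega^2\}\big\rceil.
$$

Let $\eta=0$ if any of (a), (b), (c) holds, and let $\eta=m\bar\omega$ otherwise. The three conditions enter only through the next lemma.

**Lemma C.2.** *For $j\in U_\ell$, we have $\mathbb E_\ell[\lambda_\ell]\le\bar\omega+2\,\mathbb E_\ell[b_{\ell j}]+\eta$.*

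**Proof.** Drop the index $\ell$ and write $\lambda=\omega_j+b_j+v$. By (6),

$$
0\le v\le(M-\omega_j-K)^+.
$$

In particular, $\lambda\le M+b_j$. This settles case (a). It also settles the case $\eta=m\bar\omega$, since $\mathbb E[M]\le m\bar\omega$ always holds. Under (b) or (c), it suffices to show that $\mathbb E[v]\le\mathbb E[b_j]$.

Under (b), use $v\le\sum_{i\ne j}\omega_i$ and $b_j\ge N-\omega_j\ge\gamma-\omega_j$ to get

$$
\mathbb E[v]\le(m-1)\bar\omega\le\gamma-\bar\omega\le\mathbb E[b_j].
$$

Under (c), condition on $\omega_j$ and on the set $I=\{i:\omega_i\ge\omega_j+K\}$. If $I$ is empty, then $v=0$. Otherwise $b_j\ge K$ by (6). Put $Y_i=\omega_i-\omega_j-K$ for $i\in I$. By independence and (c), each $Y_i$ has conditional mean at most $\bar\omega$, so $\mathbb P(Y_i\ge1)\le\min\{1,\bar\omega\}$. Condition (c) also gives $\mathbb E[(Y_i-1)^+]\le\bar\omega\,\mathbb P(Y_i\ge1)$. Since

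$$
v\le\max_{i\in I}Y_i\le1+\sum_{i\in I}(Y_i-1)^+,
$$

the conditional mean of $v$ is at most $K$, and $K\le b_j$. ∎

### C.3 Summing the Widths

**Lemma C.3.** *On every sample path, with sums over $\ell\le L$ and $j\in U_\ell$,*

$$
\sum_{\ell,j}\rho_{\ell j}b_{\ell j}\le(k-m)\Big(\frac{8\log T}{\varepsilon}+2\gamma+1+K\Big),\qquad \eta\sum_{\ell,j}\rho_{\ell j}\le\Xi.
$$

**Proof.** If $\varepsilon\ge1$, every $\rho_{\ell j}$ vanishes. Otherwise put $x(u)=4(\log T)/u^2$. For $j\notin A^*$,

$$
\rho_{\ell j}=\int_\varepsilon^1\mathbb I\{n_{\ell j}\le x(u)\}\,du.\tag{8}
$$

Fix $j\notin A^*$ and $x\ge0$, and consider the cycles with $j\in U_\ell$ and $n_{\ell j}\le x$. The credits from all but the last of them are included in the count with which $j$ starts the last, so they total at most $x$. In that last cycle the leader's count is also at most $x$, so the credit is at most

$$
N_\ell+K\le2\sqrt{\gamma x}+\gamma+1+K\le x+2\gamma+1+K.
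$$

By (8), worker $j$ contributes at most $\int_\varepsilon^1(2x(u)+2\gamma+1+K)\,du$. This gives the first bound.

For the second, (3) shows that each worker leads at most $1+\sqrt{x/\gamma}$ cycles with a starting count of at most $x$. So at most $mk(1+\sqrt{x/\gamma})$ pairs $(\ell,j)$ have $n_{\ell j}\le x$. By (8),

$$
\sum_{\ell,j}\rho_{\ell j}\le mk\Big(1+\log(\varepsilon^{-2})\sqrt{(\log T)/\gamma}\Big).
$$

Finally, $\varepsilon^{-2}\le mT$. ∎

## D. Proof of the Regret Bound

**Proof of Theorem 5.2.** No period loses more than $q=\min\{m,k-m\}$. The periods after $T-\lceil\gamma\rceil$ therefore lose at most $(k-m)(\gamma+1)$. We apply Lemma C.1 to the other periods.

Over cycle $\ell$, a worker $j\in U_\ell$ contributes to the last two terms of that lemma at most

$$
\omega_{\ell j}+\rho_{\ell j}(\lambda_\ell-\omega_{\ell j})=(1-\rho_{\ell j})\,\omega_{\ell j}+\rho_{\ell j}\lambda_\ell.
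$$

The number $\rho_{\ell j}\in[0,1]$ and the event $\{\ell\le L\}$ are determined before the delays of cycle $\ell$ are drawn. By Lemma C.2, the conditional mean of this contribution is at most

$$
\bar\omega+2\rho_{\ell j}\mathbb E_\ell[b_{\ell j}]+\eta\rho_{\ell j}.
$$

For $\ell=1$ we may omit $\bar\omega$, since there are no delays and $\lambda_1=b_{1j}$. Summing and applying Lemma C.3 gives

$$
\begin{aligned}
S_T\le{}&(k-m)(\gamma+1)+2k+\varepsilon mT+2(k-m)\Big(\frac{8\log T}{\varepsilon}+2\gamma+1+K\Big)\\
&+\bar\omega m\,\mathbb E[L-1]+\Xi+\mathbb E\sum_{t\le T-\lceil\gamma\rceil}D_{\ell(t)}.
\end{aligned}
$$

Substitute the value of $\varepsilon$, the bound $K\le2+m\min\{\bar\omega,\bar\omega^2\}$, and Lemma B.1:

$$
\begin{aligned}
S_T\le{}&9k+8\sqrt{m(k-m)T\log T}+(k-m)\big(5\gamma+2m\min\{\bar\omega,\bar\omega^2\}\big)\\
&+\bar\omega m\sqrt{kT/\gamma}+\Xi+\mathbb E\sum_{t\le T-\lceil\gamma\rceil}D_{\ell(t)}.
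\end{aligned}
$$

All terms on the right are nonnegative and $S_T\le qT$, so we may replace $9k$ by

$$
\min\{9k,qT\}\le3\sqrt{kqT}\le6\sqrt{m(k-m)T\log T}.
$$

Here we used $kq\le2m(k-m)$ and $\log T\ge1/2$. Adding $\mathbb E[J]$ and applying Lemma B.2 proves (4). When $\Xi=0$, inequality (1) follows at once.

For (5), set $\gamma=(\bar\omega+c)^2m$ in (4). The second term is at most $7km(\bar\omega+c)^2$, the third is at most $m+kmc^2$, and the fourth equals $\sqrt{mkT}$. The bound $m+\sqrt{mkT}\le3\sqrt{mkT\log T}$ completes the proof. ∎

## E. Proof of the Lower Bound

This appendix is not used in the proof of Theorem 5.2.

**Proof of Proposition 5.1.** Let $T$ be large and $k=2m$. There are $m$ *good* workers who always produce $1$ and $m$ *bad* workers who always produce $0$. The firm starts with the good workers.

*Failure of (1).* Put $a=\sqrt{\log T}$, $m=\lceil T/a\rceil$, and $\gamma=c=\bar\omega=1$. Each delay equals $T$ with probability $1/T$ and is zero otherwise. Since $m=o(T)$, the right side of (1) is $o(mT)$.

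First follow the run in which every delay is zero, up to period $T/2$. We claim that each cycle employs one whole group. Suppose there have been $g$ good cycles and $b$ bad cycles. By (3), the two groups have counts $g^2$ and $b^2$. For $b\ge1$ their indices are $1+a/g$ and $a/b$, which differ because $a$ is irrational. For $b=0$ the bad group has the larger index.

The group with the larger index is admissible. Indeed, if it is not the current group, its optimistic gain per request exceeds an incumbent's confidence width, which is at least $2a/\sqrt T\ge2/T\ge c/(T-d_\ell)$. This proves the claim by induction, and shows that the bad group is chosen exactly when

$$
b=0\qquad\text{or}\qquad\frac1b-\frac1g>\frac1a.\tag{9}
$$

No two bad cycles are consecutive. The first bad cycle leads to the state $(1,1)$, where the good group is chosen. Suppose a later bad cycle starts at $(g,b)$, just after a good cycle chosen at $(g-1,b)$. Then $b\le g-1$ by (9), so

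$$
\frac1{b+1}-\frac1g\le\frac1b-\frac1{g-1}<\frac1a,
$$

and the next cycle is good.

While $1\le b\le a/2$, rule (9) selects the good group only if $g<a$. The first $n=\lfloor a/2\rfloor$ bad cycles therefore begin by period $1+(a+1)^2+n^2=O(\log T)$. The $i$th of them opens with the $(2i-1)$th nonempty batch, and each such batch has $m$ requests.

Now restore the random delays. For $i\le n$, consider the event that the first $2i-2$ nonempty batches have no positive delay and the next has exactly one. These events are disjoint, and their total probability is at least

$$
\frac{nm}{T}\Big(1-\frac1T\Big)^{2nm}\longrightarrow\frac1{2e}.
$$

On each of them, the cycle in question outlasts the horizon, so $m-1$ bad workers are employed for $T-O(\log T)$ periods. The regret is $\Omega(mT)$.

*Failure of (2).* Put $m=T^2$ and $c=\bar\omega=1/T$, so that $\gamma=(\bar\omega+c)^2m=4$. Each delay equals $T$ with probability $1/m$ and is zero otherwise. The right side of (2) is $O(m\sqrt{T\log T})=o(mT)$.

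The second cycle begins in period $5$ and requests all $m$ bad workers, since they are unobserved. Exactly one request is delayed with probability $(1-1/m)^{m-1}\ge1/e$. The regret is therefore at least $(m-1)(T-4)/e$. ∎
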